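# How Sparse Are Path-Consistent Policies in Tsallis Entropy Regularized MDPs?

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsallis entropy regularization is used in reinforcement learning because its optimal policy is expected to keep few actions. Sparse path consistency learning (sparse PCL) looks for such a policy by solving a relaxed optimality condition. We ask how many actions these policies actually keep. Ties make the worst case trivial, so we take an arbitrary MDP with $n$-bit actions and attach an independent random reward to each bit. We first prove that the optimal policy keeps $O(n/\log n)$ of the up to $2^n$ actions in expectation, and that this is tight. We then show that the relaxation can destroy this sparsity. An exact solution of the sparse consistency equation can spread over $\exp((c+o(1))\sqrt n)$ actions, and we determine the worst-case constant $c$. Finally, we show that each degree of freedom in the Lagrange multiplier of sparse PCL costs at most a factor of two in our bound, and that the factor two is necessary. The proofs rest on two new isolation inequalities that remain sharp when near-optimal solutions are plentiful.

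## 1 Introduction

A softmax policy gives positive probability to every action, which is a liability when there are many actions. Lee et al. (2018) therefore replaced the Shannon entropy by a Tsallis entropy, whose optimal policy is a *sparsemax* (Martins & Astudillo, 2016). Nachum, Chow & Ghavamzadeh (2018) extended path consistency learning (Nachum et al., 2017) to this setting and tested it on product action spaces with up to $5^6$ actions. Their *sparse consistency* equation contains a multiplier $\Lambda(x)$ that may take any value in an interval, so it has many solutions. They showed that the optimal policy is one solution and that all solutions are near-optimal. Whether the solutions are sparse was not examined.

Little is known about this even for the optimal policy. Li et al. (2019) describe its support as the regularization weight tends to zero or infinity. For a single vector of i.i.d. uniform scores, sparsemax keeps $O(\sqrt{|\mathcal A|})$ actions (Dai & Chen, 2024). On bit vectors, Correia et al. (2020) note that the support can be exponentially large, and they truncate it. SparseMAP obtains a support of size $n+1$ by changing the regularizer (Niculae et al., 2018). We know of no earlier bound that is logarithmic in $|\mathcal A|$ for sparsemax itself, and of none for consistent policies.

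If all rewards are equal, the optimal policy is uniform, so some genericity is needed. We use smoothed analysis (Spielman & Teng, 2004) in the bounded-density form of Beier & Vöcking (2006). Its basic tool is the isolation lemma (Mulmuley et al., 1987). With $n$ random weights of density at most $\phi$, the two best solutions are within $\epsilon$ with probability $O(n\phi\epsilon)$. Röglin & Teng (2009) extended this to several leading solutions, with bounds given by powers of $n\phi\epsilon$. These estimates concern gaps of order $1/(n\phi)$ or less. Our problem has gaps of constant order, where they are vacuous.

In this paper we prove three results, which hold for all base rewards, transition kernels and numbers of states: **1)** the optimal policy keeps $O(n/\log n)$ actions, which is $O(\log|\mathcal A|/\log\log|\mathcal A|)$ for a shortest encoding; **2)** every consistent policy keeps at most
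$$\exp\Big((\pi+o(1))\sqrt{\tfrac{\gamma\alpha\phi n}{3(1-\gamma)}}\Big)$$
actions, where $\alpha$ is the regularization weight and $\gamma$ the discount factor; and **3)** if the multiplier has $k$ parameters, every consistent policy keeps $O(2^kn/\log n)$ actions. A single family of deterministic MDPs attains the order in 1) and the constant in 2). The base $2$ in 3) cannot be lowered.

## 2 Markov Decision Processes with Perturbed Rewards

We consider an MDP with a finite state space $\mathcal X$, a nonempty action space $\mathcal A\subseteq\{0,1\}^n$, rewards $r$, transition kernel $P$ and discount factor $\gamma\in(0,1)$. Any finite action space can be encoded with $n=\lceil\log_2|\mathcal A|\rceil$ bits. A torque grid can also be encoded with one bit for each pair of joint and level. We write
$$H=\frac1{1-\gamma},\qquad Q_V(y,a)=r(y,a)+\gamma\sum_{y'}P(y'|y,a)V(y').$$

Fix a state $x$, and let $\|\mu\|_0$ be the number of actions $a$ with $\mu(a|x)>0$. We call the MDP *perturbed* if
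$$r(x,a)=r_0(x,a)+\langle w,a\rangle,$$
where $w_1,\dots,w_n$ are independent, satisfy $|w_i|\le\sigma$, and have densities bounded by $\phi$. Everything else in the MDP is arbitrary and is fixed before $w$ is drawn. The state $x$ may be revisited. If all states are perturbed independently, our upper bounds apply to each state by conditioning on the others.

The perturbation is *uniform* if each $w_i$ is uniform on $[-\sigma,\sigma]$ and $\phi=1/(2\sigma)$. Unless stated otherwise, $\alpha,\gamma,\sigma,\phi$ are fixed and $n\to\infty$. Implied constants and thresholds on $n$ depend only on these four numbers.

## 3 Optimality and Consistency in Sparse MDPs

For a finite vector $z$ and $t>0$, define $\tau_t(z)$ and $N_t(z)$ by
$$\sum_a\big(z_a-\tau_t(z)\big)^+=t,\qquad N_t(z)=\#\{a:z_a>\tau_t(z)\}.$$
The threshold $\tau_t$ is monotone in $z$ and commutes with adding a constant. If $z_{(1)}\ge z_{(2)}\ge\cdots$ are the sorted entries, then
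$$N_t(z)\ge M\iff\sum_{l\le M}\big(z_{(l)}-z_{(M)}\big)<t.\tag{1}$$

The sparse MDP adds $\frac\alpha2(1-\mu(a|y))$ to the reward. Its optimal value $V^*_{\rm sp}$ is the fixed point of
$$(\mathcal T_{\rm sp}V)(y)=\max_{p}\sum_ap_a\Big(Q_V(y,a)+\frac\alpha2(1-p_a)\Big),$$
where $p$ ranges over distributions on $\mathcal A$. Its optimal policy $\mu^*_{\rm sp}$ is obtained by putting $V=V^*_{\rm sp}$ in
$$\alpha\mu(a|y)=\big(Q_V(y,a)-\tau_\alpha(Q_V(y,\cdot))\big)^+\tag{2}$$
(Lee et al., 2018). Following Nachum et al. (2018), a policy $\mu$ is *consistent* if
$$V(y)=Q_V(y,a)+\frac\alpha2-\alpha\mu(a|y)+\lambda(a|y)-\Lambda(y)\quad\text{for all }y,a,\tag{3}$$
for some $V$, some $\lambda\ge0$ with $\lambda(a|y)\mu(a|y)=0$, and some $\Lambda\in[-\alpha/2,0]^{\mathcal X}$. Their Theorem 1 states that $(V^*_{\rm sp},\mu^*_{\rm sp})$ satisfies (3).

**Proposition 1.** *Each $\Lambda\in[-\alpha/2,0]^{\mathcal X}$ determines exactly one solution $(V_\Lambda,\mu_\Lambda)$ of (3). The function $V_\Lambda$ is the fixed point of*
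$$(\mathcal C_\Lambda V)(y)=\tau_\alpha(Q_V(y,\cdot))+\frac\alpha2-\Lambda(y),$$
*and $\mu_\Lambda$ is given by (2).*

*Proof.* By complementarity, (3) says that $\alpha\mu$ and $\lambda$ are the positive and negative parts of $Q_V-V+\alpha/2-\Lambda$. The condition $\sum_a\mu(a|y)=1$ then reads $V=\mathcal C_\Lambda V$. The operator $\mathcal C_\Lambda$ is monotone and satisfies $\mathcal C_\Lambda(V+c)=\mathcal C_\Lambda V+\gamma c$, so it is a contraction. ∎

The $d$-step consistency equation used by sparse PCL has the same solutions. Indeed, let $\delta_a$ be the residual of (3) for action $a$, and let $P_a$ be its transition matrix. The action sequence $a,\dots,a$ gives $\sum_{t<d}(\gamma P_a)^t\delta_a=0$. Hence $\delta_a=(\gamma P_a)^d\delta_a$, and so $\delta_a=0$. Our results therefore hold for every rollout length.

## 4 Sparsity of a Single Decision

Our contributions start with two inequalities that involve no dynamics. Let $B\subseteq\{0,1\}^n$ be nonempty, and let
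$$z_a=c_a+\langle w,a\rangle\qquad(a\in B),$$
where the offsets $c_a$ are arbitrary and deterministic. The $w_i$ are independent with densities at most $\phi$, and need not be bounded here. Proofs are in Appendix A.

**Theorem 1.** *For every $t>0$ we have $\mathbb E\,N_t(z)\le1+2n\phi t$. Moreover, for every integer $j\ge1$,*
$$\mathbb E\Big[\big((N_t(z)-2^{j-1})^+\big)^j\Big]\le\frac{(90\,n\phi t)^j}{j!}.$$

By (1), sparsemax can be computed exactly from its $N_t+1$ best scores. The enumeration method of Correia et al. (2020) thus needs at most $2+2n\phi t$ scores in expectation to be exact, however large $B$ is.

The second inequality counts near-optimal actions. Let
$$K_\Delta(z)=\#\{a\in B:z_a\ge\max z-\Delta\},$$
and write $\|Y\|_{L^j}=(\mathbb E|Y|^j)^{1/j}$.

**Theorem 2.** *For every $\Delta>0$ and every integer $j\ge1$,*
$$\big\|\ln K_\Delta(z)\big\|_{L^j}\le\pi\sqrt{2n\phi\Delta/3}+(j-1)\ln2.$$

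The leading term is asymptotically attained on the full cube (Appendix B.4). Its constant is the one for partitions into distinct parts (Hardy & Ramanujan, 1918). In particular, Theorem 1 cannot be obtained from the obvious bound $N_t\le K_t$. Sparsemax discards nearly all of the actions that are within $t$ of the best.

## 5 Sparsity of Optimal & Consistent Policies in Sparse MDPs

In an MDP the offsets $c_a$ contain future values. These depend on $w$ through returns to $x$, and through the multiplier, which is learned after $w$ is drawn. The higher moments of Section 4 let us handle both dependencies. Proofs for this section and the next are in Appendix B.

Our lower bounds use the following deterministic MDP $\mathcal M_n$, with $\mathcal A=\{0,1\}^n$. At $x$ we have $r_0=0$ and a uniform perturbation. Each action $a$ leads from $x$ to its own absorbing state $y_a$. At an absorbing state, action $b$ has reward $-(\alpha+\sigma)\sum_ib_i$. With this choice, the lower bounds are unchanged if the absorbing states are perturbed too.

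**Theorem 3.** *There is an absolute constant $C$ such that, for all large $n$, every perturbed MDP satisfies*
$$\mathbb E\,\|\mu^*_{\rm sp}\|_0\le C\,\frac{\alpha\phi n}{\log_2n}.$$
*In $\mathcal M_n$, we have $\|\mu^*_{\rm sp}\|_0\ge\alpha\phi n/(3\log_2n)$ with probability tending to one.*

The discount factor enters only through the threshold on $n$. Consistent policies behave very differently. Put
$$\Gamma_n=\pi\sqrt{\frac{\gamma\alpha\phi n}{3(1-\gamma)}}.$$

**Theorem 4.** *For all large $n$ and every perturbed MDP, with probability at least $1-\exp(-n^{1/6})$, all consistent policies $\mu$ satisfy*
$$\ln\|\mu\|_0\le\Gamma_n+O(n^{1/3}).$$
*In $\mathcal M_n$, with probability tending to one, some consistent policy satisfies*
$$\max_a\mu(a|x)\le\exp\big(-(1-o(1))\Gamma_n\big),$$
*and hence $\ln\|\mu\|_0=(1+o(1))\Gamma_n$.*

The dense policy is diffuse in mass as well as in support, since any polynomial number of actions carries vanishing probability. Because $\mathcal M_n$ is deterministic, this policy has zero sparse PCL loss on every sub-trajectory. The loss cannot distinguish it from the optimal policy.

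A separation also holds when the whole perturbation is arbitrarily small.

**Corollary 1.** *Fix $0<\epsilon\le\gamma\alpha H/2$, and use the uniform perturbation with $\sigma=\epsilon/n$, so that no reward moves by more than $\epsilon$. Then, for $n$ large in terms of $\alpha,\gamma,\epsilon$, every MDP satisfies*
$$\mathbb E\|\mu^*_{\rm sp}\|_0=O\Big(\frac{\alpha n^2}{\epsilon\log n}\Big).$$
*In $\mathcal M_n$, some consistent policy is uniform over all $2^n$ actions at $x$.*

## 6 Path Consistency Learning with Restricted Multipliers

Sparse PCL represents the multiplier by a parametric function $\Lambda_\rho$. Theorem 4 shows that a fully expressive parameterization admits dense solutions. We now bound the support in terms of the number of degrees of freedom that can affect the decision at $x$.

**Theorem 5.** *Let $\mathcal L\subseteq[-\alpha/2,0]^{\mathcal X}$ be fixed before $w$ is drawn, and let $k\ge0$. Suppose that one of the following holds:*

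**(i)** *at most $k+1$ states can be reached from $x$ in one step;*

**(ii)** *$\mathcal L=\{\Lambda_\rho:\rho\in[0,1]^k\}$, where $\|\Lambda_\rho-\Lambda_{\rho'}\|_\infty\le L\|\rho-\rho'\|_\infty$.*

*Then*
$$\mathbb E\max_{\Lambda\in\mathcal L}\|\mu_\Lambda\|_0=O\Big(\frac{2^kn}{\log n}\Big),$$
*uniformly in $k$, with constants that also depend on $L$ in case (ii).*

*Conversely, for $1\le k=o(\sqrt{n/\log n})$, there are instances satisfying both (i) and (ii), with $L=\alpha/2$, in which $\max_{\Lambda\in\mathcal L}\|\mu_\Lambda\|_0\ge2^k$ with probability tending to one.*

The case $k=0$ of (ii) gives a simple remedy. Freezing the multiplier, for instance at $-\alpha/4$, restores the $O(n/\log n)$ bound. The resulting policy is still consistent, so it keeps the near-optimality guarantee of Nachum et al. (2018). Xu et al. (2023) freeze the analogous quantity in offline sparse Q-learning in order to save a network. Theorem 5 shows that, in sparse PCL, this step also protects sparsity.

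## 7 Conclusions

We determined how many actions are kept by optimal and by consistent policies in perturbed sparse MDPs. The optimal policy keeps $\Theta(n/\log n)$ actions in the worst case. A consistent policy can keep $\exp((1+o(1))\Gamma_n)$, and restricting the multiplier closes the gap. These results describe the exact solutions of the consistency equation. They do not say which solution gradient descent selects, and the constant in Theorem 3 is too large to be predictive for small $n$.

Open directions are **1)** identifying the solution selected by training, **2)** treating other Tsallis indices, and **3)** allowing a single perturbation vector to be shared by all states.

## A Proofs of Section 4

Both proofs condition on all weights but one, as in the isolation lemma. Integrating a Gibbs fluctuation over one random field is also familiar from disordered systems (e.g., Aizenman & Wehr, 1990). We write $B_{i,s}=\{a\in B:a_i=s\}$ for $s\in\{0,1\}$.

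### A.1 Proof of Theorem 1

Let $S=\{a:z_a>\tau_t(z)\}$, $N=|S|$ and $\nu_{i,s}=|S\cap B_{i,s}|$.

**Step 1: a change of variables.** Fix $i$ such that $B_{i,0}$ and $B_{i,1}$ are nonempty. For all other $i$ we have $\nu_{i,0}\nu_{i,1}=0$. We claim that for every function $F\ge0$,
$$\mathbb E\Big[\frac{\nu_{i,0}\nu_{i,1}}NF(\nu_{i,0},\nu_{i,1})\Big]\le\phi t\int_0^1\mathbb E\,F\big(N_{t(1-m)}(z|_{B_{i,0}}),\,N_{tm}(z|_{B_{i,1}})\big)\,dm.\tag{4}$$

Condition on the weights other than $w_i$. Let $z^{(s)}$ be the restriction of $a\mapsto z_a-w_ia_i$ to $B_{i,s}$. It does not depend on $w_i$, and it differs from $z|_{B_{i,s}}$ by a constant.

Both $\nu_{i,0}$ and $\nu_{i,1}$ are positive exactly when sparsemax gives $B_{i,1}$ some mass $m\in(0,1)$. This happens exactly when
$$w_i=g(m):=\tau_{t(1-m)}(z^{(0)})-\tau_{tm}(z^{(1)}).$$
In that case $\nu_{i,0}=N_{t(1-m)}(z^{(0)})$ and $\nu_{i,1}=N_{tm}(z^{(1)})$.

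The map $u\mapsto\tau_u$ is continuous and piecewise linear, with slope $-1/N_u$. So $g$ is continuous and strictly increasing, and outside finitely many points
$$g'(m)=\frac t{\nu_{i,0}}+\frac t{\nu_{i,1}}=\frac{tN}{\nu_{i,0}\nu_{i,1}}.$$
Bounding the density of $w_i$ by $\phi$ and substituting $w_i=g(m)$ proves (4).

Any two points of $S$ differ in some coordinate, so $\sum_i\nu_{i,0}\nu_{i,1}\ge N(N-1)/2$. Summing (4) over $i$ with $F=1$ gives $\mathbb E(N-1)\le2n\phi t$. This proves the first assertion and the case $j=1$ of the second.

**Step 2: an entropy bound.** Let $p_i=\min(\nu_{i,0},\nu_{i,1})/N$ and $\omega_i=\min\{j,\log_2(1/p_i)\}$, with $\omega_i=j$ if $p_i=0$. We claim that
$$N>2^{j-1}\quad\Longrightarrow\quad\sum_ip_i\omega_i\ge j/6.\tag{5}$$

Let $R=\{i:p_i<2^{-j}\}$. If $\sum_{i\in R}p_i\ge1/4$, the claim is immediate.

Otherwise, let $S'$ consist of the points of $S$ that take the majority value in every coordinate of $R$. Then $|S'|>3N/4$. This implies $|S'|\ge\sqrt{2N}>2^{j/2}$, by integrality for $N=2,3$ and directly for $N\ge4$.

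Draw $a$ uniformly from $S$. Its restriction to the coordinates outside $R$ is injective on $S'$. Conditioning on whether $a\in S'$ shows that this restriction has entropy at least $\frac34\log_2|S'|\ge3j/8$ bits.

On the other hand, the binary entropy of $p\le1/2$ is at most $2p\log_2(1/p)$. By subadditivity, the same entropy is at most $2\sum_{i\notin R}p_i\omega_i$. Since $3/16>1/6$, (5) follows.

**Step 3: induction.** Let $j\ge2$, and assume the bound for $j-1$, for all sets, offsets and values of $t$. Put
$$X=(N-2^{j-1})^+,\qquad b=\frac{(90n\phi t)^{j-1}}{(j-1)!}.$$
We have $X\le N$ and $\nu_{i,0}\nu_{i,1}/N\ge Np_i/2$. So (5) gives
$$X^j\le\frac{12}j\sum_i\frac{\nu_{i,0}\nu_{i,1}}N\,\omega_iX^{j-1}.\tag{6}$$

The factor $\omega_iX^{j-1}$ is a function of $(\nu_{i,0},\nu_{i,1})$, so (4) applies. To bound the resulting integrand, fix $i$ and $m$, and set
$$m_0=1-m,\quad m_1=m,\quad\nu_s=N_{tm_s}(z|_{B_{i,s}}),\quad X_s=(\nu_s-2^{j-2})^+.$$
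Let $\bar N=\nu_0+\nu_1$, and let $\bar X$ and $\bar\omega$ be the values of $X$ and $\omega_i$ at $(\nu_0,\nu_1)$.

The induction hypothesis gives $\|X_s\|_{L^{j-1}}\le m_sb^{1/(j-1)}$. Since $\bar X\le X_0+X_1$ and $m_0+m_1=1$, Minkowski's inequality gives $\mathbb E\bar X^{j-1}\le b$. There are now two cases.

- If $\nu_s\ge m_s\bar N/2$ for both $s$, then $\bar\omega\le\log_2(2/\min(m_0,m_1))$.
- If $\nu_s<m_s\bar N/2$ for some $s$, then $\bar N\le\nu_{1-s}/(1-m_s/2)$. As $1-m_s/2\ge1/2$, this gives $\bar X\le X_{1-s}/(1-m_s/2)$. In this case we use $\bar\omega\le j$.

Since $(1-m_s)/(1-m_s/2)\le1-m_s/2$, we obtain
$$\mathbb E\big[\bar\omega\bar X^{j-1}\big]\le b\Big[\log_2\frac2{\min(m_0,m_1)}+j\sum_{s=0}^1\Big(1-\frac{m_s}2\Big)^{j-1}\Big].$$
The integral of the bracket over $m\in(0,1)$ is at most $2+1/\ln2+4<7.5$. By (4) and (6),
$$\mathbb EX^j\le\frac{12}j\cdot n\phi t\cdot7.5\,b=\frac{(90n\phi t)^j}{j!}.\qquad∎$$

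### A.2 Proof of Theorem 2

For $\beta>0$, let $E_\beta$ be the entropy, in nats, of the Gibbs distribution on $B$ with weights $e^{z_a/\beta}$. Put $f_0=1$ and $f_j(u)=((u-(j-1)\ln2)^+)^j$ for $j\ge1$. We show by induction on $j$, for all sets and offsets, that
$$\mathbb Ef_j(E_\beta)\le(\pi^2n\phi\beta/3)^j.\tag{7}$$
The case $j=0$ is trivial.

Ignore the coordinates that are constant on $B$. Let $p_{i,s}$ be the Gibbs probability of $B_{i,s}$, and let $E_{i,s}$ be the entropy of the Gibbs distribution conditioned on $B_{i,s}$. Write $h$ for the binary entropy in nats. Subadditivity and the chain rule give
$$E_\beta\le\sum_ih(p_{i,1}),\qquad E_\beta\le\ln2+\sum_sp_{i,s}E_{i,s}\quad\text{for each }i.$$
For $u\ge0$ we have $f_j(u)\le uf_{j-1}(u-\ln2)$, and $f_{j-1}$ is convex and nondecreasing. Hence
$$f_j(E_\beta)\le\sum_i\sum_sh(p_{i,1})\,p_{i,s}\,f_{j-1}(E_{i,s}).$$

The entropy $E_{i,s}$ does not depend on $w_i$. Given the other weights, $p_{i,1}$ is the logistic function of $w_i/\beta$ plus a constant, so $dw_i=\beta\,dp/(p(1-p))$. By symmetry, for either $s$,
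$$\int_{\mathbb R}h(p_{i,1})\,p_{i,s}\,dw_i=\frac\beta2\int_0^1\frac{h(p)}{p(1-p)}\,dp=\beta\int_0^1\frac{-\ln p}{1-p}\,dp=\frac{\pi^2\beta}6.$$
Integrating over $w_i$ and applying the induction hypothesis to $B_{i,s}$ proves (7). It follows that
$$\|E_\beta\|_{L^j}\le\pi^2n\phi\beta/3+(j-1)\ln2.$$

The function $\beta\mapsto\beta\ln\sum_ae^{(z_a-\max z)/\beta}$ tends to $0$ as $\beta\downarrow0$ and has derivative $E_\beta$. The sum inside it is at least $K_\Delta e^{-\Delta/\beta}$. Therefore
$$\ln K_\Delta\le\frac\Delta\beta+\frac1\beta\int_0^\beta E_u\,du.$$
Minkowski's inequality gives
$$\|\ln K_\Delta\|_{L^j}\le\frac\Delta\beta+\frac{\pi^2n\phi\beta}6+(j-1)\ln2.$$
Minimizing over $\beta$ completes the proof. ∎

## B Proofs of Sections 5 and 6

From now on, $\Delta=\gamma\alpha H/2$, so that $\Gamma_n=\pi\sqrt{2n\phi\Delta/3}$.

### B.1 Removing the dependence of future values on $w$

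Let $\mathcal T$ be $\mathcal T_{\rm sp}$ or $\mathcal C_\Lambda$. For $v\in\mathbb R$, consider the system
$$U(x)=v,\qquad U(y)=(\mathcal TU)(y)\quad(y\ne x).$$
Its right-hand side is a monotone contraction, so it has a unique solution. We call the solution $U^v_{\rm sp}$ or $U^v_\Lambda$, respectively. The system does not involve the rewards at $x$, so for fixed $v$ and $\Lambda$ these functions do not depend on $w$.

**Lemma 1.** *The following hold.*

**(a)** *$V^*_{\rm sp}=U^v_{\rm sp}$ for $v=V^*_{\rm sp}(x)$, and $V_\Lambda=U^v_\Lambda$ for $v=V_\Lambda(x)$. All these values of $v$ lie in one deterministic interval $I$ of length $H(2n\sigma+\alpha/2)$.*

**(b)** *$\|U^v_{\rm sp}-U^{v'}_{\rm sp}\|_\infty\le|v-v'|$ and $\|U^v_\Lambda-U^{v'}_{\Lambda'}\|_\infty\le|v-v'|+H\|\Lambda-\Lambda'\|_\infty$.*

**(c)** *$U^v_0\le U^v_\Lambda\le U^v_0+\alpha H/2$.*

*Proof.* The fixed point of a monotone contraction lies above every subsolution and below every supersolution.

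For (b), adding the stated constant to either solution gives a supersolution of the other system. For (c), the two bounds are a subsolution and a supersolution of the system for $U^v_\Lambda$.

The identities in (a) follow from uniqueness. Let $\bar V$ be the fixed point of $\mathcal C_0$ when $w=0$. The same comparison gives
$$\bar V-n\sigma H\le V_\Lambda\le\bar V+(n\sigma+\alpha/2)H.$$
Finally, $V^*_{\rm sp}$ is one of the functions $V_\Lambda$. ∎

### B.2 The upper bounds in Theorems 3 and 5 and Corollary 1

We treat three cases together. For the optimal policy, put $N=\|\mu^*_{\rm sp}\|_0$ and $k=0$. In cases (i) and (ii) of Theorem 5, put $N=\max_{\Lambda\in\mathcal L}\|\mu_\Lambda\|_0$. Set $L=0$ except in case (ii), and let
$$\kappa=H\big(3+4(\sigma+L)/\alpha\big).$$

**A covering.** Fix an integer $M\ge1$. We claim that there is a deterministic set of at most $n(\kappa M)^{k+1}$ offset vectors with the following property. Every relevant vector $Q_V(x,\cdot)$ is, up to an additive constant, within $\alpha/(2M)$ in sup norm of $c+\langle w,\cdot\rangle$ for some $c$ in the set.

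First cover $I$ to accuracy $\alpha/(4M)$. This takes at most $1+2M|I|/\alpha\le n\kappa M$ points.

- For the optimal policy, this suffices by Lemma 1(a,b).
- In case (i), write $V_\Lambda=U^v_0+u$ with $0\le u\le\alpha H/2$. Up to a constant, the effect of $u$ on $Q_V(x,\cdot)$ is determined by at most $k$ differences between its values at successors of $x$. Each lies in $[-\alpha H/2,\alpha H/2]$, which is covered to accuracy $\alpha/(4M)$ by at most $\kappa M$ points.
- In case (ii), cover each coordinate of $\rho$ to accuracy $\alpha/(4MHL)$, using at most $\kappa M$ points (one point if $L=0$). Then apply Lemma 1(b).

**A tail bound.** By (1), if $N_\alpha(z)\ge M$ and $\|z-z'\|_\infty\le\alpha/(2M)$, then $N_{2\alpha}(z')\ge M$.

Let $\ell\ge2$ be an integer, and put $j=k+1+\ell$ and $\theta=1000\,\alpha\phi n/j$. Suppose that $M\ge2^j$. We apply Theorem 1 with $t=2\alpha$, Markov's inequality, the bound $j!\ge(j/e)^j$, and a union bound over the offsets. This gives
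$$\mathbb P(N\ge M)\le n(\kappa M)^{k+1}\Big(\frac\theta M\Big)^j=\Big(\frac{M_1}M\Big)^\ell,\qquad M_1=\theta\,n^{1/\ell}(\kappa\theta)^{(k+1)/\ell}.$$
With $M_0=\max(2^j,M_1)$, we have $\mathbb P(N\ge u)\le(M_0/u)^2$ for all real $u\ge M_0$. Integrating,
$$\mathbb EN\le2\max\Big\{2^{k+1+\ell},\ \theta\,n^{1/\ell}(\kappa\theta)^{(k+1)/\ell}\Big\}.\tag{8}$$
This holds for all values of the parameters. It remains to choose $\ell$.

**Theorem 3.** Here $k=0$. Take $j=\lfloor\frac12\log_2n\rfloor$. For large $n$ we have $2^j\le\theta$ and $\kappa\theta\le n$, so $(n\kappa\theta)^{1/\ell}\le17$. Thus $\mathbb EN\le34\,\theta$, which is the required bound.

**Theorem 5.** Let $D=\max(1,2000\kappa\alpha\phi)$ and $\ell=\lceil\log_2(Dn/\log_2n)\rceil$. For large $n$ we have $\ell\ge\frac12\log_2n$. Hence
$$n^{1/\ell}\le4,\qquad\theta\le2000\,\alpha\phi n/\log_2n,\qquad\kappa\theta\le2^\ell.$$
Both terms in (8) are therefore $O(2^kn/\log n)$, uniformly in $k$.

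**Corollary 1.** Here $k=0$, $\phi=n/(2\epsilon)$, and $\kappa$ is bounded. Take $j=\lfloor\log_2n\rfloor$. For large $n$ we have $2^j\le\theta$ and $(n\kappa\theta)^{1/\ell}\le9$. So $\mathbb EN\le18\,\theta=O(\alpha n^2/(\epsilon\log n))$. ∎

### B.3 The upper bound in Theorem 4

Let $R=\lceil n^{1/6}\rceil$ and $\eta=\alpha/R$. Cover $I$ to accuracy $\eta$ by $G=O(nR)$ points. For each grid point $v$, let $z^v=Q_{U^v_0}(x,\cdot)$. This vector has the form considered in Section 4.

Take any consistent policy, with action values $Q$ at $x$ and threshold $\tau=\tau_\alpha(Q)$. By Lemma 1, some grid point $v$ satisfies
$$z^v-\eta\le Q\le z^v+\Delta+\eta.$$

Call an action *heavy* if $Q_a>\tau+\eta$, and *light* if $\tau<Q_a\le\tau+\eta$. There are at most $R$ heavy actions, because $\sum_a(Q_a-\tau)^+=\alpha$. Actions that are not heavy have $z^v_a\le\tau+2\eta$. Light actions have $z^v_a>\tau-\Delta-\eta$. So, for any nonempty $B\subseteq\mathcal A$ containing no heavy action,
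$$K_{\Delta+3\eta}(z^v|_B)\ge\#\{\text{light actions in }B\}.$$

Let $B$ be a uniformly random subset of $\mathcal A$, independent of $w$. Suppose that, for the given $w$, some consistent policy keeps at least $M>R$ actions, and fix one such policy. With probability at least $2^{-R-1}$, the set $B$ avoids its heavy actions and contains at least half of its light ones. Therefore
$$\mathbb P\Big(\max_\Lambda\|\mu_\Lambda\|_0\ge M\Big)\le2^{R+1}G\max_{v,\;B\ne\emptyset}\mathbb P\Big(K_{\Delta+3\eta}(z^v|_B)\ge\frac{M-R}2\Big),\tag{9}$$
where the maximum on the right is over grid points and deterministic sets.

Apply Theorem 2 with $j=R^2$. It bounds the $L^j$ norm of $\ln K_{\Delta+3\eta}$ by
$$A=\pi\sqrt{2n\phi(\Delta+3\eta)/3}+R^2\ln2=\Gamma_n+O(n^{1/3}).$$
Take $M=R+2\exp(e^{2/R}A)$. By Markov's inequality, the last probability in (9) is at most $e^{-2R}$. The right-hand side of (9) is then at most $e^{-R}$ for large $n$. Finally, $\ln M=\Gamma_n+O(n^{1/3})$. ∎

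### B.4 The lower bounds

At an absorbing state $y$, the action $0$ has reward $0$ and every other action has reward at most $-\alpha$. This is true with or without a perturbation at $y$. Hence $\tau_\alpha(r(y,\cdot))=-\alpha$, and
$$V^*_{\rm sp}(y)=0,\qquad V_\Lambda(y)=-H\big(\alpha/2+\Lambda(y)\big).\tag{10}$$
So $\gamma V_\Lambda(y)$ can be given any value in $[-\Delta,0]$, separately at each absorbing state.

Put $g_i=|w_i|$. These are independent and uniform on $[0,\sigma]$, with density $2\phi$. Identify an action with the set $J$ of coordinates in which it differs from the maximizer of $\langle w,\cdot\rangle$. Its score is then below the maximum by $g(J)=\sum_{i\in J}g_i$.

**Theorem 3.** By (10), the optimal action values at $x$ in $\mathcal M_n$ are $\langle w,a\rangle$. The support is thus $S=\{J:e_J>0\}$, where $e_J=u-g(J)$ and $u$ is determined by $\sum_{J\in S}e_J=\alpha$.

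Let $N=|S|$. We may assume $N\le n$, since otherwise the claim holds for large $n$. Then $u\le\sigma$, for otherwise $S$ would contain the empty set and all $n$ singletons. The family $S$ is closed under taking subsets, so $|J|\le\log_2n$ for every $J\in S$.

Let $W(e)=\#\{i:g_i<e\}$. Each $J\in S$ has at least $W(e_J)-|J|$ one-element extensions in $S$. The total number of such extensions is $\sum_{J\in S}|J|$. Therefore
$$\sum_{J\in S}W(e_J)\le2N\log_2n.$$

For an integer $l\le n/2$, the variable $W(l/(\phi n))$ is binomial with mean $2l$. By Chernoff's bound, it is less than $l$ with probability at most $e^{-l/4}$. Take a union bound over $l\ge\lfloor\log_2n\rfloor$ and use the monotonicity of $W$. With probability tending to one,
$$W(e)\ge\phi ne-\log_2n\quad\text{for all }e\in[0,\sigma].$$
Summing over $J\in S$ gives $\alpha\phi n\le3N\log_2n$. ∎

**Theorem 4 and Corollary 1.** Let $z_a=\langle w,a\rangle$. By (10), we can choose $\Lambda$ so that
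$$\gamma V_\Lambda(y_a)=-(z_a-\max z+\Delta)^+.$$
The action values at $x$ become $\min(z_a,\max z-\Delta)$. They have $K_\Delta(z)$ maximizers, so (2) gives
$$\max_a\mu_\Lambda(a|x)\le1/K_\Delta(z).$$
In Corollary 1 we have $g(J)\le n\sigma\le\Delta$ for all $J$. All actions then tie, and the policy is uniform.

For Theorem 4, we bound $K_\Delta(z)$ from below by the standard exponential tilt for counting partitions. Fix $0<\Delta'<\Delta$ and $0<\epsilon<\Delta-\Delta'$, and define $\beta$ by $\pi^2n\phi\beta^2/6=\Delta'$. Given $g$, draw $J$ with probability
$$e^{-g(J)/\beta}/Z,\qquad Z=\prod_i\big(1+e^{-g_i/\beta}\big).$$

Under the joint law of $(g,J)$, both $g(J)$ and $\beta\ln Z$ are sums of $n$ i.i.d. terms. Their means are
$$2n\phi\beta^2\int_0^{\sigma/\beta}\frac{s\,ds}{1+e^s}\qquad\text{and}\qquad2n\phi\beta^2\int_0^{\sigma/\beta}\ln(1+e^{-s})\,ds.$$
Both integrals tend to $\pi^2/12$, so both means tend to $\Delta'$. Both variances are $O(n\beta^3)=o(1)$.

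Hence, with probability tending to one over $g$, we have $\beta\ln Z\ge\Delta'-\epsilon$, and the sets with $|g(J)-\Delta'|\le\epsilon$ carry at least half of the mass. Each such set is counted by $K_\Delta(z)$ and has probability at most $e^{-2(\Delta'-\epsilon)/\beta}$. Thus
$$\ln K_\Delta(z)\ge\frac{2(\Delta'-\epsilon)}\beta-\ln2=\Big(1-\frac\epsilon{\Delta'}\Big)\pi\sqrt{2n\phi\Delta'/3}-\ln2.$$
Letting $\epsilon\downarrow0$ and $\Delta'\uparrow\Delta$ completes the proof. It also shows that the leading term in Theorem 2 is sharp. ∎

**Theorem 5.** Keep the actions and rewards of $\mathcal M_n$, but use only the absorbing states $y_0,\dots,y_k$. Split the coordinates into groups $I_1,\dots,I_k$, each of size at least $\lfloor n/k\rfloor$. Let $\chi_l(a)\in\{0,1\}$ be the parity of $a$ on $I_l$. Set $P(y_l|x,a)=\chi_l(a)/k$ for $l\ge1$, and send the remaining probability to $y_0$.

Take $\Lambda_\rho(x)=0$, $\Lambda_\rho(y_0)=-\alpha/4$ and $\Lambda_\rho(y_l)=-\alpha\rho_l/2$. Conditions (i) and (ii) both hold. By (10), the action values at $x$ are, up to a constant,
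$$\sum_{l=1}^k\Big(\sum_{i\in I_l}w_ia_i+u_l\chi_l(a)\Big),$$
where each $u_l$ can be chosen freely in $[-\Delta/(2k),\Delta/(2k)]$.

Within $I_l$, the best even and the best odd assignments differ in $w$-score by $\min_{i\in I_l}g_i$. If this minimum is at most $\Delta/(2k)$, we can choose $u_l$ to make them tie. The probability that this fails for some group is at most
$$k\exp\Big(-\lfloor n/k\rfloor\min\Big\{1,\frac\Delta{2k\sigma}\Big\}\Big),$$
which tends to zero when $k=o(\sqrt{n/\log n})$. When every group ties, the action values have at least $2^k$ maximizers. By (2), all of them belong to the support. ∎
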